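# The Price of a Small Buffer for Age-of-Synchronization in Multi-Source Systems with Wake-up Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that discards a status update leaves its source unsynchronized until that source updates again. Gong and Huang compared the age-of-synchronization (AoS) and power consumption of three strategies for $M$ Poisson sources and one exponential server, which store $1$, $2$ and $M$ packets. We determine how close any causal policy that stores $K$ packets can come to the best policy that stores $M$ packets, under the same power budget. With instantaneous wake-up and $2\le K\le M$, the worst-case ratio of the optimal sum AoS values, over all arrival rates and budgets, is $\Theta(M/K+M^2/K^3)$. It is infinite for $K=1<M$. Now let a wake-up last $\theta\ge1$ mean service times on average. For the power levels used by Gong and Huang and budgets of at most half the busy power, the ratio for $2\le K\le M$ becomes $\Theta(M/K+\min\{\theta,K\}M^2/K^3)$. All constants are absolute. The lower bounds use equal arrival rates. The upper bounds hold for arbitrary rates and come from a policy that delays some updates, thins others, and protects rarely updating sources from eviction.**

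## I. Introduction

Caches, replicated databases and monitors must follow sources that change at random times. The age-of-information (AoI) [1] measures how old their data is. The age-of-synchronization (AoS) [2] measures how long the data has been out of date. A server can save energy by sending fewer updates and by sleeping between batches, at the cost of a larger AoS.

Both savings rely on memory. A stored packet can wait for the next wake-up, or be merged with a newer packet of the same source. A discarded packet cannot be recovered, and a source that rarely changes then stays unsynchronized for a long time.

Gong and Huang [3] studied the age-energy trade-off of $M$ sources under three wake-up policies and three last-come-first-serve (LCFS) strategies. Counting the packet in service, their strategies LCFS-S, LCFS-W and LCFS-Q store $1$, $2$ and $M$ packets. Their comparison does not separate the effect of the buffer size from that of the rule that manages it. In this paper, we ask how far a strategy with $K$ slots can be improved when admission, eviction, scheduling and sleep are all optimized.

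### A. Related Work

The closest work is [3], which derives exact expressions for fixed policies. Tang *et al.* [4] optimized AoS in a slotted broadcast network that keeps the newest update of every source. They obtained a convex lower bound and an index policy. Time-varying weights were treated in [5]. The first part of our Lemma 2 and the rate allocation in Lemma 4 are continuous-time versions of the bound in [4], which does not depend on the buffer size.

For AoI, small shared buffers were analyzed with source-blind replacement [6], source-aware replacement [7] and priorities [8]. Random marking of updates was used in [9]. We know of no earlier bound on the AoS lost to a finite buffer that covers all causal policies.

Our policy uses marking, priorities, and a sleep timer in the tradition of [10]. Its moments are bounded by the standard drift method, as in [11]. The second part of Lemma 2 follows the idea of Berry and Gallager [12] that a short queue needs a restoring drift.

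### B. Main Results

The *price of the buffer* is the worst-case ratio of the optimal sum AoS with $K$ slots to that with $M$ slots, under the same power budget. We prove the following for Poisson updates and exponential service.

- With instantaneous wake-up and $2\le K\le M$, the price is $\Theta(M/K+M^2/K^3)$. It falls cubically until $K\approx\sqrt M$ and only as $1/K$ afterwards. A bounded price requires $K=\Omega(M)$.
- With mean wake-up time $\theta\ge1$, the power levels of [3], and budgets of at most half the busy power, the price for $2\le K\le M$ is $\Theta(M/K+\min\{\theta,K\}M^2/K^3)$. In particular, it is $\Theta(M^2/K^2)$ when $\theta\ge K$.
- With instantaneous wake-up and $M\ge2$, no redesign of LCFS-S within its one slot has a finite price. LCFS-W also has an unbounded ratio, already for three sources, but a different rule for the same two slots attains $\Theta(M^2)$.

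Section II describes the model. Section III gives constraints on all policies and presents our policy. Section IV proves the two theorems, and Section V concludes. The policy is analyzed in the Appendix.

## II. System Model

Source $i\in\{1,\dots,M\}$ generates updates as a Poisson process of rate $\lambda_i>0$, independently of the others. Let $\lambda=\sum_i\lambda_i$. One server delivers packets one at a time. Service times are exponential, and their mean is the unit of time. A source is *synchronized* when the receiver has its newest update.

**Definition 1** ([2], [3]). The AoS $\Delta_i(t)$ is zero if source $i$ is synchronized. Otherwise, it is the time since the source ceased to be synchronized.

With $P(t)$ denoting the power at time $t$, the performance measures are
$$\bar\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_i\Delta_i(t)\,dt,\qquad \bar P=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T P(t)\,dt .$$

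### A. Wake-up Policy

The server is busy, idle, asleep or waking up. We use the power levels of [3, Sec. V], namely $P_{\rm B}=1$, $P_{\rm I}=P_{\rm W}=1/2$ and $P_{\rm S}=0$. A wake-up takes an exponential time of mean $\theta$. The case $\theta=0$ is the *ideal sleep model*. Packets can be stored in every state. Initially, the server is idle and all sources are synchronized.

We realize the server with two independent Poisson clocks. A tick of the *service clock*, of rate $1$, completes any service in progress. A tick of the *wake clock*, of rate $1/\theta$, completes any wake-up in progress.

### B. Packet Management Strategy

The server stores at most $K$ packets, including the one in service. As in [3], a new update supersedes any stored packet of its source, and discarded updates are not sent again. Hence $K=M$ imposes no restriction. An unsynchronized source with no stored packet is called *lost*.

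A *policy* decides which packets to keep, which to serve, and when to sleep and wake. It may use the rates, the entire past and randomization. Only packets count toward $K$. A coin tossed at time zero can therefore mix the performance of two policies.

**Definition 2.** Let $\Delta_K^*$ be the infimum of $\bar\Delta$ over $K$-slot policies with $\bar P\le P$. The price of the buffer is the supremum of $\Delta_K^*/\Delta_M^*$ over all rates and over a stated range of budgets $P$.

We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$.

## III. Analysis Framework

### A. Constraints on All Policies

Fix a policy with $\bar\Delta<\infty$. Take a sequence of horizons along which $\bar\Delta$ is attained and the other time averages converge. For a quantity that varies in time, $\mathbb E$ denotes this limiting average.

Let $f_i$ be the delivery rate of source $i$, and let $p_i$ be the fraction of time it is unsynchronized. Then $f=\sum_if_i$ is the busy fraction. Flow balance, and the fact that a source in service is unsynchronized, give
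$$f_i=\lambda_i(1-p_i),\qquad p_i\ge f_i. \tag{1}$$
An unsynchronized period of length $L$ contributes $L^2/2$ to the integral of the AoS. This is also the integral of the *remaining* length of the period. We refer to this as the area identity.

**Lemma 1.** Suppose that $\lambda_i=\lambda/M$ for all $i$, and let $0<\alpha\le\min\{1,\lambda(1-K/M)\}$. Every $K$-slot policy satisfies
$$\bar\Delta\ge\frac M\lambda\Big(M\Big(1-\frac f\lambda\Big)-K\Big), \tag{2}$$
$$\bar\Delta\ge\frac{M^2}{\lambda^2}\,\frac{\alpha^{K+1}}{K+1}. \tag{3}$$

*Proof.* A lost source waits a mean time $M/\lambda$ for its next update. By the area identity, $\bar\Delta$ is at least $M/\lambda$ times the mean number of lost sources. By (1), this number is at least $M(1-f/\lambda)-K$, which proves (2).

For (3), regard each update of a source without a stored packet as first stored and then possibly discarded. Let $\ell$ be the total rate of discards. Each discard makes a source lost until its next update, so the mean number of lost sources is $\ell M/\lambda$.

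Put $\delta_{-1}=0$ and $\delta_k=\sum_{j=1}^{k+1}\alpha^{-j}$. Give a memory with $k$ packets the potential $\sum_{j<k}\delta_j$. Packets are added at rate at least $\alpha$ and served at rate at most $1$. These events give a drift of at least $\alpha\delta_k-\delta_{k-1}=1$. A discard lowers the potential by at most $\delta_K$. The potential is bounded, so $\ell\ge1/\delta_K\ge\alpha^{K+1}/(K+1)$. ∎

The remaining lemmas allow arbitrary rates and any buffer size.

**Lemma 2.** For every $\theta\ge0$,
$$f\le\sum_i p_i^2/f_i\le2\bar\Delta. \tag{4}$$
If $f\ge1/2$, then also
$$\sigma:=1-f+\sum_if_ip_i\gtrsim\bar\Delta^{-1/2}. \tag{5}$$

*Proof.* The unsynchronized periods of source $i$ start at rate $f_i$ and cover a fraction $p_i$ of the time. By Cauchy–Schwarz, its average AoS is at least $p_i^2/(2f_i)$. With (1), this gives (4).

Let $X_i$ indicate that source $i$ is unsynchronized, and let $B$ indicate that the server is busy. The count $n=\sum_iX_i$ rises at rate $A=\sum_i\lambda_i(1-X_i)$ and falls at rate $B$. By (1), (4) and Cauchy–Schwarz, $1/2\le\mathbb En\le\sqrt{2\bar\Delta}$.

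Put $L=\lceil4\mathbb En\rceil$ and $y=\min\{n,L\}$. The potential $\sum_{j<n}\min\{j,L\}$ has zero average drift, so
$$\mathbb E[(B-A)y]=\mathbb E[B\mathbf 1\{n\le L\}]\ge f-\tfrac14\ge\tfrac14.$$
Since $0\le y\le L$, we have $\operatorname{Cov}(X_i,y)\le Lp_i(1-p_i)$. Hence $\mathbb E[Ay]\ge f\,\mathbb Ey-L\sum_if_ip_i$. As $\mathbb E[By]\le\mathbb Ey$, the left side above is at most $L\sigma$. Thus $\sigma\ge1/(4L)$. ∎

Call the server *off* when it is asleep or waking up. For $\theta>0$, let $\phi$ be the off fraction and $g$ the rate of completed wake-ups. Then
$$\bar P\ge f+\tfrac12(1-f-\phi)+\tfrac12\theta g. \tag{6}$$
Define $G(u)=\sum_i\min\{\lambda_iu^2,u\}$.

**Lemma 3.** Let $\theta>0$. Then $\phi G(\theta)\lesssim\bar\Delta$. Moreover, $\phi G(u)\lesssim\bar\Delta$ for every $u>0$ with $g(u+1/\lambda)\le\phi$.

*Proof.* Suppose that the server is off at time $t$. With probability $e^{-1}$, the wake clock does not tick in $(t,t+\theta]$. In that case, every source that updates in $(t,t+\theta/2]$ has AoS at least $\theta/2$ at time $t+\theta$. Averaging over $t$ proves the first claim.

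For the second, put $r=G(u)/u$, so that $r\le\lambda u$. We find a level $z$ that the sum AoS reaches within mean time $1/\lambda+u/2$ if nothing is delivered.

- If $r\le72$, take $z=u/2$. It suffices to wait for one update and then for a further $u/2$.
- If $r>72$, take $z=ru/72$. The number of distinct sources that update in a window of length $u/8$ has mean at least $r/9$ and variance at most its mean. By Chebyshev's inequality, it is at least $r/18$ with probability at least $1/2$. The first such window ends within mean time $u/4$, and a further $u/4$ suffices.

Off periods start at rate $g$, and the waiting times above depend only on later updates. The sum AoS is therefore at least $z$ for a fraction of time at least
$$\phi-g\Big(\frac1\lambda+\frac u2\Big)\ge\frac\phi2\cdot\frac{\lambda u}{1+\lambda u}\ge\frac\phi2\cdot\frac r{1+r}.$$
In both cases, $\bar\Delta\gtrsim\phi ru=\phi G(u)$. ∎

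A *profile* is a vector $\mathbf x$ of target rates with $0<x_i<\lambda_i$ and total $x=\sum_ix_i<1$. We associate with it
$$\tau_i=\frac1{x_i}-\frac1{\lambda_i},\qquad F(\mathbf x)=\sum_ix_i\tau_i^2 .$$
It is *$w$-balanced* if $\max\{w,\tau_j\}\le1/x_i$ for all $i,j$.

**Lemma 4.** For every $\theta\ge0$ and $w\ge1$, there is a $w$-balanced profile with
$$x\le f,\qquad xw^2\le G(w),\qquad F(\mathbf x)\lesssim\bar\Delta+xw^2,\qquad \frac x{(1-x)^2}\lesssim\bar\Delta. \tag{7}$$
There is also a $w$-balanced profile with any smaller positive total.

*Proof.* Put $y_i=f_i/(1+p_i)$. Then $1/y_i-1/\lambda_i=2p_i/f_i$, so $F(\mathbf y)\le8\bar\Delta$ by (4). Also $\sum_iy_i\le f-\frac12\sum_if_ip_i$.

The function $F(\mathbf y)=\sum_i(1/y_i-2/\lambda_i+y_i/\lambda_i^2)$ is convex. Among vectors with the same total, it is minimized by $(\lambda_i^{-2}+\nu^2)^{-1/2}$ for a suitable $\nu>0$. Define
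$$1/x_i=\sqrt{\lambda_i^{-2}+\nu^2}+w .$$
Then $\tau_j\le\nu+w\le1/x_i$, so the profile is $w$-balanced. Moreover, $x\le f$, $x_i\le\min\{\lambda_i,1/w\}$ and $F(\mathbf x)\le16\bar\Delta+2xw^2$.

If $f\le1/2$, the last bound in (7) follows from (4). Otherwise, it follows from $1-x\ge\sigma/2$ and (5). Increasing $\nu$ gives every smaller total. ∎

### B. A Policy with $K$ Slots

Let $2\le K\le M$ and $\varepsilon=1/200$. Choose a timer $U\ge0$ and put $w=1+U+\theta$. The pair $(\mathbf x,U)$ is *admissible* if $\mathbf x$ is $w$-balanced and $xw\le\varepsilon K$. Choose a set $\mathcal H\subseteq\{i:\lambda_i\tau_i\le\varepsilon K/M\}$, and let
$$(a_i,d_i)=\begin{cases}(\lambda_i,\tau_i),&i\in\mathcal H,\\ (x_i,0),&i\notin\mathcal H.\end{cases}$$
In both cases,
$$1/a_i+d_i=1/x_i,\qquad x_i\le a_i\le2x_i,\qquad a_id_i\le\varepsilon K/M. \tag{8}$$
Source $i$ is *slow* if $x_i\le\varepsilon/M$, and *fast* otherwise. The policy has four rules.

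- **Admission.** Each update of source $i$ is marked independently with probability $a_i/\lambda_i$. If the source has a stored packet, any update overwrites its content, and we regard it as the same packet. Otherwise, the update is stored if and only if it is marked.
- **Holding.** A newly stored packet of source $i$ waits for time $d_i$ and then joins a first-come-first-serve (FCFS) queue.
- **Eviction.** When admission produces $K+1$ packets, a uniformly random fast packet is evicted. If all are slow, one with the largest $x_i$ is evicted.
- **Sleep.** An awake server goes to sleep when the queue is empty. The next packet to join starts a timer of length $U$. When it expires, the server wakes up and serves until the queue is empty.

Holding and thinning both limit the delivery rate to $x_i$. Holding causes less AoS but occupies a slot.

**Proposition 1.** Let $(\mathbf x,U)$ be admissible, and put
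$$\Phi=\sum_{i\in\mathcal H}x_i\tau_i^2+\frac{xw^2}{(1-x)^2}.$$
The policy has busy fraction at most $x$, and
$$\bar P\le x+\frac{\theta}{2(U+1/\lambda)}, \tag{9}$$
$$\bar\Delta\lesssim\sum_{i\notin\mathcal H}\tau_i+\Big(1+(1+x\theta)\frac{M^2}{K^3}\Big)\Phi. \tag{10}$$

The proof is in the Appendix. We use two choices of $\mathcal H$.

The *holding version* takes $\mathcal H$ as large as possible. Every $i\notin\mathcal H$ then has $x_i\tau_i=\lambda_i\tau_i/(1+\lambda_i\tau_i)\gtrsim K/M$. Hence
$$\bar\Delta\lesssim\Big(\frac MK+(1+x\theta)\frac{M^2}{K^3}\Big)\Big(F(\mathbf x)+\frac{xw^2}{(1-x)^2}\Big). \tag{11}$$

The *thinning version* takes $\mathcal H=\emptyset$. Balance gives $\tau_i\le M/x$. If $x\le1/2$, admissibility gives $\Phi\lesssim K^2/x$ and $1+x\theta\lesssim K$. Hence
$$\bar\Delta\lesssim M^2/x\qquad(x\le1/2). \tag{12}$$

## IV. Age-Energy Analytical Results

### A. Ideal Sleep Model

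**Theorem 1.** Let $\theta=0$ and $2\le K\le M$. Then
$$\sup_{\lambda_1,\dots,\lambda_M}\ \sup_{0<P\le1}\ \frac{\Delta_K^*}{\Delta_M^*}=\Theta\Big(\frac MK+\frac{M^2}{K^3}\Big).$$
The lower bound holds already for equal rates and $P=1$, that is, without a power constraint. For $K=1<M$, the supremum is infinite.

*1) Lower bound.* Take equal rates and $P=1$. We compare with FCFS on $M$ slots, with overwriting in place. Its number $n$ of unsynchronized sources is a birth-death chain with birth rate $\lambda(1-n/M)$ and death rate $1$. By the area identity, its sum AoS is $\mathbb E[n(n+1)]/2$. For $\lambda<1$, comparison with the M/M/1 queue gives
$$\Delta_M^*\le\lambda/(1-\lambda)^2. \tag{13}$$

Suppose that $K=1<M$ and $\lambda<1$. Applying (3) with $\alpha=\lambda/2$ gives $\Delta_1^*\ge M^2/8$, while (13) tends to zero with $\lambda$.

Suppose that $2\le K\le\sqrt M$. Take $\lambda=1-1/K$ and $\alpha=(1-1/K)^2$. Then $\alpha^{K+1}\ge1/64$, so (3) and (13) give
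$$\frac{\Delta_K^*}{\Delta_M^*}\ge\frac{M^2}{64K^2(K+1)}.$$
In this range, $M^2/K^3\ge M/K$.

Suppose that $\sqrt M<K\le M/4$. Take $\lambda=M/(M-2K)$. Since $f\le1$, (2) gives $\Delta_K^*\ge KM/2$. Under FCFS, $M-n$ is a Poisson variable of mean $M-2K$ conditioned to be at most $M$. By Chebyshev's inequality, the conditioning event has probability at least $3/4$. Thus
$$\Delta_M^*\le\mathbb En^2\le\tfrac43(4K^2+M)\le7K^2,$$
and the ratio is at least $M/(14K)$. In this range, $M/K\ge M^2/K^3$.

For the remaining $K$, the claimed order is constant and the ratio is at least $1$.

*2) Upper bound.* Take any $M$-slot policy with sum AoS $\bar\Delta<\infty$ and busy fraction $f$. Set $U=0$ and $w=1$, and take the profile of Lemma 4.

If $x\le\varepsilon K$, the pair is admissible. By (7) and (11), the holding version has sum AoS $\lesssim(M/K+M^2/K^3)\bar\Delta$.

If $x>\varepsilon K$, then $K<1/\varepsilon$, and $\bar\Delta\ge f/2>\varepsilon$ by (4). Use the thinning version with a profile of total $\varepsilon$. By (12), its sum AoS is $\lesssim M^2\lesssim(M^2/K^3)\bar\Delta$.

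In both cases, the busy fraction is at most $f$, so the power does not increase. ∎

### B. Non-Ideal Sleep Model

A server that never sleeps uses power at least $1/2$. The next theorem treats the budgets that force it to sleep.

**Theorem 2.** Let $\theta\ge1$ and $2\le K\le M$, with the power levels of Section II. Then
$$\sup_{\lambda_1,\dots,\lambda_M}\ \sup_{0<P\le1/2}\ \frac{\Delta_K^*}{\Delta_M^*}=\Theta(R),\qquad R=\frac MK+\min\{\theta,K\}\frac{M^2}{K^3}.$$
The lower bound holds already for equal rates.

*1) Lower bound.* We may assume that $16K\le M$, since otherwise $R\lesssim1$. Take equal rates, with $\lambda$ sufficiently small in terms of $M$ and $\theta$. We compare with the N-policy of [3] for $N=8K$, using $M$ slots. The server sleeps until $N$ updates have arrived, wakes up, and serves in FCFS order until the queue is empty. Let $f_0$ and $g_0$ be its delivery and wake-up rates.

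After $j\le N$ updates, the mean number of unsynchronized sources is $M(1-(1-1/M)^j)\ge3j/4$. A sleep period has mean length $N/\lambda$, while the rest of a cycle has bounded mean as $\lambda\to0$. For small $\lambda$, we therefore have
$$f_0\ge6Kg_0,\qquad f_0\ge\lambda/2,\qquad M(1-f_0/\lambda)\ge2K. \tag{14}$$
The last inequality holds because its left side is, by (1), the mean number of unsynchronized sources. This is at least $(1-o(1))\cdot3(N-1)/8$.

An unsynchronized period lasts at most $N$ inter-arrival times, one wake-up and $M$ services. Such periods start at rate at most $\lambda$. Take the budget $P=f_0+\theta g_0/2$, which is below $1/2$ for small $\lambda$. Then
$$\Delta_M^*\lesssim K^2/\lambda. \tag{15}$$

Now consider any $K$-slot policy with $\bar P\le P$ and finite AoS. It is awake for a fraction of time at most $2P$. Each delivered packet was either in memory at the end of a wake-up or arrived while the server was awake. Hence $f\le Kg+2\lambda P$.

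Put $z=\theta/(12K)$, so that $P\le(1+z)f_0$ by (14). Combining the last inequality for $f$ with (6) gives
$$(1+6z)f\le(1+12z\lambda)P\le(1+2z)f_0,$$
provided that $12\lambda(1+z)\le1$. Therefore
$$f_0-f\ge\frac{4z}{1+6z}\,f_0\ge\frac{\lambda\min\{\theta,K\}}{9K}.$$
By (2) and (14),
$$\Delta_K^*\ge\frac M\lambda\Big(K+\frac{M\min\{\theta,K\}}{9K}\Big).$$
Dividing by (15) proves the lower bound.

*2) Upper bound.* Take any $M$-slot policy with power at most $P\le1/2$ and statistics $\bar\Delta<\infty$, $f$, $\phi$, $g$. Then $f\le1/2$. We mix an always-awake policy with a sleeping policy.

Lemmas 2 and 4 hold for every $\theta$. We can thus run the policy constructed in Theorem 1, idling whenever it would sleep. It has power at most $f+(1-f)/2$ and sum AoS $\lesssim R\bar\Delta$. By (6), this suffices if $\phi=0$.

Let $\phi>0$. Then $g>0$ by Lemma 3, since $G$ is unbounded. Put
$$u=\Big(\frac\phi g-\frac1\lambda\Big)^+,\qquad U=\Big(\frac{\phi}{g(1-f)}-\frac1\lambda\Big)^+,\qquad w=1+U+\theta .$$
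Since $f\le\min\{\lambda,1/2\}$, we have $U\le2u+2$ and $w\le6\max\{u,\theta\}$. Take the profile of Lemma 4 for this $w$, and put $D=\bar\Delta+xw^2$. Since $G$ is increasing and $G(6v)\le36G(v)$, Lemma 3 and (7) give
$$\phi D\lesssim\bar\Delta. \tag{16}$$

It suffices to find a $K$-slot policy with
$$\text{power}\le f+\frac{\theta g(1-f)}{2\phi},\qquad \text{sum AoS}\lesssim RD. \tag{17}$$
Indeed, use it with probability $\phi/(1-f)\le2\phi$, and use the always-awake policy otherwise. The power of the mixture is at most the right side of (6). Its sum AoS is $\lesssim R\bar\Delta$ by (16).

By (9), any admissible pair with timer $U$ and total at most $f$ meets the power bound in (17). There are three cases.

- *$xw\le\varepsilon K$.* Use the holding version. Since $x\theta\le\min\{\theta,K\}$, (7) and (11) give (17).

- *$xw>\varepsilon K$ and $\theta\ge\varepsilon K/4$.* Use the thinning version with timer $U$ and total $\varepsilon K/w$. By (12), its sum AoS is $\lesssim M^2w/K$. This is $\lesssim RD$, because $R\gtrsim M^2/K^2$ and $D\ge\varepsilon Kw$.

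- *$xw>\varepsilon K$ and $\theta<\varepsilon K/4$.* We wake more often and recover the extra energy by discarding packets. Let $U'=\varepsilon K/(2x)$ and $\eta=\theta/(\varepsilon K)<1/4$. Then $1+U'+\theta\le\varepsilon K/x<w$, so $(\mathbf x,U')$ is admissible.

  Its holding version has power at most $x+\eta x$ and sum AoS $\lesssim RD$. The thinning version with timer $U'$ and total $x/2$ has power at most $x/2+\eta x$ and sum AoS $\lesssim M^2/x$. Use the latter with probability $2\eta$ and the former otherwise. The power is then at most $x\le f$. Since $D\ge\varepsilon^2K^2/x$, the added AoS is $\lesssim\eta M^2/x\lesssim\theta M^2D/K^3\le RD$.

This proves (17). ∎

### C. Comparison with the LCFS Strategies

Consider the ideal model with $P=1$. Theorem 1 shows that the unbounded ratio of LCFS-S is shared by every one-slot policy.

For LCFS-W, the unbounded ratio comes from the replacement rule. Take $M=3$, $\lambda_2=\lambda_3=1$ and $\lambda_1\to0$. The server spends a fraction of time bounded away from zero on source 2. A packet of source 1 that arrives then is displaced by source 3 with probability bounded away from zero. Source 1 is therefore lost for a constant fraction of the time, and its AoS is $\gtrsim1/\lambda_1$. In contrast, FCFS gives $\Delta_3^*\le6$, so $\Delta_2^*\lesssim1$ by Theorem 1.

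Finally, both theorems show that the $M$ slots of LCFS-Q cannot be reduced to $o(M)$ while keeping a bounded price.

## V. Conclusion

We determined, up to absolute constants, the worst-case AoS cost of storing $K$ packets for $M$ Poisson sources. With instantaneous wake-up and $K\ge2$, it is $\Theta(M/K+M^2/K^3)$. The first term is the cost of discarding updates that could have been merged. The second is the cost of overflow near critical load. For $\theta\ge1$, the stated power levels and budgets $P\le1/2$, the second term is multiplied by $\min\{\theta,K\}$, because the buffer limits how many packets share one wake-up.

The constants in the upper bounds are large, and we have not optimized them. Theorem 2 does not cover $0<\theta<1$ or budgets between $1/2$ and $1$.

## Appendix: Proof of Proposition 1

Write $a=\sum_ia_i\le2x$, $s=1-x$ and $F_{\mathcal H}=\sum_ix_id_i^2$, so that $\Phi=F_{\mathcal H}+xw^2/s^2$. Put $h_i=1/x_i+M$. Then
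$$\sum_ia_ih_i\le4M. \tag{18}$$
Let $\ell_i$ be the eviction rate of source $i$, $Q$ the queue length, and $B$ the busy indicator.

### A. Power

Two deliveries of source $i$ are separated by at least the wait for a marked update plus $d_i$. By (8), its delivery rate is at most $x_i$. Hence $\mathbb EB\le x$.

Shift each marked update of source $i$ by $d_i$. After time $\max_id_i$, the shifted points form a Poisson process of rate $a\le\lambda$. Timers start at such points and are at least $U$ apart. Greedy selection maximizes the number of $U$-separated points and has rate $1/(U+1/a)$. Each wake-up uses mean energy $\theta/2$, and the server never idles. This proves (9).

### B. Time Spent in the Queue

A packet that is in the queue at time $t$ has left once the following have occurred in order: a delay $U$, a wake tick, and $K$ service ticks. The wake tick is omitted if $\theta=0$. Indeed, after the first two steps, the server is busy for as long as the packet remains, and at most $K-1$ packets are ahead of it.

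Let $V^+(t)$ be the time that these steps take. Let $V^-(t)$ be the time needed to find them in reverse order, going backward from $t$. For this purpose, extend the Poisson processes independently to negative times. Both variables depend only on the clocks and have the law of
$$V=U+W+\Gamma .$$
Here $W$ is exponential with mean $\theta$, and $\Gamma$ is an independent sum of $K$ unit exponentials. In particular, $\mathbb EV\le K+w$.

Any packet that was in the queue before $t-V^-(t)$ has left by time $t$. Thus a packet of source $j$ that is in memory at time $t$ was admitted in
$$[\,t-V^-(t)-d_j,\ t\,]. \tag{19}$$

If the server is not busy at time $t$, all queued packets joined at or after the start of the current timer. In (19), we may then replace $V^-(t)$ by $U$ plus the time since the last wake tick, or by $U$ if $\theta=0$. Hence, when $B=0$, the number of stored packets is at most $J=J_1+J_2$. Here $J_1$ is Poisson with mean
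$$m=\sum_ja_j(d_j+U)\le3\varepsilon K,$$
and $J_2$ is an independent geometric variable with mean $a\theta$.

Let $b=\mathbb EJ=m+a\theta$. Cauchy–Schwarz gives $b^2\lesssim x(F_{\mathcal H}+xw^2)$, and so
$$b^2\lesssim\Phi,\qquad bw/s\lesssim\Phi. \tag{20}$$

### C. Queue Length and Total Eviction Rate

Give each queued packet weight $1$. Give a packet of source $i$ that has been held for time $v\le d_i$ the weight $x_i(1/a_i+v)$. By (8), this lies in $[1/2,1]$ and reaches $1$ when the packet joins the queue. Let $Z$ be the total weight. Then $Q\le Z\le K$, and $Z\le J$ when $B=0$.

A source without a stored packet raises $Z$ by $x_i/a_i\le1$ at rate $a_i$. A held packet raises $Z$ continuously at rate $x_i$. Service lowers $Z$ by $1$ at rate $B$.

For $k\in\{2,3\}$, let $\psi'(z)=((z-m)^+)^k$, and put $Y=(Z-m)^+$. By Taylor's theorem, the drift of $\psi(Z)$ apart from evictions is at most
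$$(x-B)Y^k+\tfrac k2(x+B)(Y+1)^{k-1}.$$
An eviction lowers $Z$ by at least $1/2$ and leaves $Z\ge K/2\ge m+K/4$. The average drift is zero, and $x-B=-s+(1-B)$. Therefore
$$s\,\mathbb EY^k+\frac12\Big(\frac K4\Big)^k\sum_i\ell_i\le\mathbb E|J-m|^k+\frac k2\,\mathbb E[(x+B)(Y+1)^{k-1}]. \tag{21}$$

For $k=2$, the right side is at most $b+2a^2\theta^2+2x+2\sqrt{x\,\mathbb EY^2}$. Solving for $\mathbb EY^2$ and using (20) gives
$$\mathbb EY^2\lesssim\frac{b+a^2\theta^2+x}s+\frac x{s^2}\lesssim\Phi .$$
The expected remaining time of a queued packet is at most $Q+w(1-B)$. The sum of these times has average at most
$$\mathbb EQ^2+w\,\mathbb E[Q(1-B)]\le2m^2+2\mathbb EY^2+wb\lesssim\Phi. \tag{22}$$

For $k=3$, the Poisson and geometric moments give
$$\mathbb E|J-m|^3\lesssim m+m^2+a\theta+(a\theta)^3\lesssim(1+x\theta)\Phi .$$
The last term of (21) is $\lesssim\mathbb EY^2+x\lesssim\Phi$. Thus $\sum_i\ell_i\lesssim(1+x\theta)\Phi/K^3$. Since fast sources have $h_i\lesssim M$,
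$$\sum_{i\text{ fast}}\ell_ih_i^2\lesssim(1+x\theta)\frac{M^2}{K^3}\Phi. \tag{23}$$

### D. Evictions of Slow Sources

A slow packet is evicted only when a slow source arrives at a memory holding $K$ slow packets. In such a state, let $h_*$ be the smallest $h_i$ among the stored packets. In all other states, let $h_*=0$. If source $j$ arrives, the evicted source $i$ satisfies $h_i^2\le h_jh_*$. By (18),
$$\sum_{i\text{ slow}}\ell_ih_i^2\le4M\,\mathbb Eh_*. \tag{24}$$

Fix $t$ and condition on $V^-(t)=V$. The events that source $j$ has a marked update in (19) are independent, with probabilities at most $\pi_j=a_j(d_j+V)$. Let $q(V)$ be the probability that at least $K-2$ of these events occur among the slow sources.

The value $h_*$ is at most the average of $\sqrt{h_ih_j}$ over the stored pairs. Hence
$$\mathbb E[h_*\mid V]\le\binom K2^{-1}\sum_{i<j}\sqrt{h_ih_j}\,\pi_i\pi_j\,q(V)\lesssim\frac M{K^2}(F_{\mathcal H}+xV^2)\,q(V). \tag{25}$$
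The last step uses (18) and
$$\Big(\sum_i\sqrt{h_i}\,\pi_i\Big)^2\le\sum_ia_ih_i\cdot\sum_ia_i(d_i+V)^2.$$

We have $\sum_{j\text{ slow}}\pi_j\le3\varepsilon K+aW+2\varepsilon\Gamma$. If $\Gamma\le2K$ and $aW\le\varepsilon K$, this is at most $K/25$. For $K\ge4$, Chernoff's bound then gives $q(V)\le(2e/25)^{K/2}\le2^{-K}$. For all $K\ge2$, it follows that
$$q(V)\le8\cdot2^{-K}+\mathbf 1\{\Gamma>2K\}+\mathbf 1\{aW>\varepsilon K\}.$$

Multiply by $F_{\mathcal H}+xV^2$ and take expectations. We have $\Pr(\Gamma>2K)\le(2/e)^K$ and $\mathbb EV^4\lesssim(wK)^4$. By Cauchy–Schwarz, the first two terms contribute $\lesssim K^2(2/e)^{K/2}\Phi\lesssim\Phi/K$. Up to a constant factor, the third contributes at most
$$\mathbb E\Big[\big(F_{\mathcal H}+x(U+W)^2\big)\frac{aW}{\varepsilon K}\Big]+\mathbb E\Big[x\Gamma^2\Big(\frac{aW}{\varepsilon K}\Big)^3\Big]\lesssim\frac{x\theta\,\Phi}K .$$
With (24) and (25), this gives
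$$\sum_{i\text{ slow}}\ell_ih_i^2\lesssim(1+x\theta)\frac{M^2}{K^3}\Phi. \tag{26}$$

### E. Recovery After an Eviction

We show that, from any state, the time until source $i$ is synchronized has second moment $\lesssim h_i^2$. Start at time $0$ and write $h=h_i$. Balance gives $d_j\le h$ for all $j$ and $\mathbb EV\le h$. Call $j\ne i$ a *rival* if $j$ is slow and $x_j\le x_i$.

Let $t_1$ be the first marked update of source $i$ after time $11h$, and let $t_2=t_1+d_i+V^+(t_1+d_i)$. The time $t_1$ is independent of the clocks, so $V^-(t_1)$ and $V^+(t_1+d_i)$ have the law of $V$. All these variables are independent of the other sources' updates. Markov's inequality gives the following.

1. With probability at least $0.9$, $V^-(t_1)<10h$. All packets present at time $0$ have then left by $t_1$.
2. With probability at least $0.9$, $t_2\le31h$. This uses $\mathbb E[t_2-11h]\le2h$.
3. With probability at least $0.89$, at most $K/2$ rivals $j$ have a marked update in $[t_1-V^-(t_1)-d_j,\ t_2]$. Indeed, by (8) and admissibility, the mean number is at most
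$$\sum_{j\text{ rival}}a_j(d_j+d_i+2K+2w)\le(1+2+4+4)\varepsilon K .$$
4. If $i$ is fast, then with probability at least $0.9$, the other sources have at most $50K$ marked updates in $[t_1,t_2]$. Here $d_i\le K$, so the mean number is at most $2x(2K+w)\le5K$.

These events hold together with probability at least $1/2$. On their intersection, at most $K/2$ rivals are stored at any time in $[t_1,t_2]$. Source $i$ has a packet at time $t_1$, and it is delivered by $t_2$ unless it is evicted.

If $i$ is slow, eviction requires $K$ stored rivals and cannot occur. If $i$ is fast, every slow source is a rival, so each overflow involves at least $K/2+1$ fast packets. There are at most $50K+1$ overflows during the packet's stay from $t_1$ onward. The eviction lots are independent of the updates and clocks, so the packet survives with conditional probability at least
$$\Big(\frac K{K+2}\Big)^{50K+1}\ge e^{-101}.$$

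From any state, source $i$ is thus synchronized within time $31h_i$ with probability bounded below by an absolute constant. Repeating the argument gives a geometric tail and the claimed second moment.

### F. Sum AoS

The unsynchronized periods of source $i$ start at rate at most $x_i$. Each consists of at most four parts, and its squared length is at most four times the sum of their squares. Per unit time, these squares contribute as follows.

- *The wait for the first marked update.* It is zero for $i\in\mathcal H$. Otherwise, its second moment is $2(1-x_i/\lambda_i)/x_i^2=2\tau_i/x_i$. The contribution is at most $2\sum_{i\notin\mathcal H}\tau_i$.
- *The holding time of that packet.* The contribution is at most $F_{\mathcal H}\le\Phi$.
- *Its time in the queue.* By the area identity and (22), the contribution is $\lesssim\Phi$.
- *The recovery time, if that packet is evicted.* By Part E, the contribution is $\lesssim\sum_i\ell_ih_i^2$, which is bounded by (23) and (26).

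Adding the four contributions proves (10). ∎
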